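\documentclass{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\sgn}{sgn}

\title{Every Feedforward Neural Network Definable in the Real Exponential Field Is Learnable in Fixed Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For each input dimension $n$, we give one algorithm that agnostically learns every feedforward network definable in the real exponential field. The weights are arbitrary reals, the distribution on $b$-bit inputs is arbitrary, and no margin is assumed. The running time is $C(b/\varepsilon)^{\kappa}$, where $\kappa$ depends on $n$ alone. Depth, width and the choice of gates affect only $C$. The result covers sigmoid, softmax-attention and normalization layers, and uses no unproved conjecture. It rests on a new theorem about rational points: the points of height at most $H$ in a definable set $X\subseteq\R^n$ lie in a semialgebraic subset of $X$ of complexity $C(\log H)^{\kappa(n)}$. In particular, Wilkie's conjecture holds with an exponent depending only on the ambient dimension. O-minimality alone does not imply polynomial-time learnability.
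\end{abstract}

\section{Introduction}

Kratsios, Cousins, S\'aez de Oc\'ariz Borde, Kim and Brugiapaglia~\cite{K} show that a fixed feedforward architecture has finite sample complexity whenever its gates are definable in an o-minimal structure. Their guarantee concerns empirical risk minimization (ERM) over unbounded real weights. They leave computation aside, and propose quantitative and computable versions as further directions.

There are two obstacles to such a version. First, ERM for sigmoid networks is not known to be computable: the question is equivalent to Tarski's problem on the exponential function~\cite{HHKV}. Second, where ERM is computable, enumerating the labelings of $N$ points by a network with $P$ parameters costs $N^{O(P)}$. Every added layer then raises the degree of the polynomial.

\begin{center}
\fbox{\emph{Can all standard networks on $n$ inputs be learned in polynomial time, with one exponent for all of them?}}
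\end{center}

We prove that they can, for classification (Theorem~\ref{t:class}) and for regression (Theorem~\ref{t:reg}). Thus, in each input dimension, distribution-free agnostic learning is fixed-parameter tractable in the architecture. The learner never evaluates the network and is not told which network it competes with.

The difficult examples lie so close to a transcendental decision boundary that no known precision determines their side. We control them by a structure theorem for rational points of definable sets (Theorem~\ref{t:main}). It also strengthens the theorem of Binyamini, Novikov and Zak~\cite{BNZ} that settled Wilkie's conjecture. Their exponent depends on the formula defining the set, while ours depends only on the number of coordinates (Corollary~\ref{c:wilkie}).

\paragraph{Takeaways.} The \emph{theoretical takeaway} is that additional exponentials and quantifiers cost only a constant factor in our bound on the arithmetic complexity of a subset of $\R^n$. The \emph{takeaway for learning} is that running time makes a distinction that finite sample complexity misses. The standard gates share one polynomial bound, while some o-minimal analytic activations admit none (Proposition~\ref{p:hard}).

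\section{Background and Preliminaries}

Macintyre and Sontag~\cite{MS} showed that fitting a sigmoid network is decidable if Schanuel's conjecture holds. Maass~\cite{Maass} gave polynomial-time agnostic learners for fixed architectures with piecewise polynomial gates, with an exponent depending on the architecture. Chen, Klivans and Meka~\cite{CKM} proved fixed-parameter tractability for ReLU networks in high dimension, with Gaussian inputs and noiseless labels.

On the arithmetic side, Pila and Wilkie~\cite{PW} bounded the number of rational points of height at most $H$ on the transcendental part of an o-minimal set by $H^{o(1)}$. Wilkie conjectured a power of $\log H$ for $\R_{\exp}$. Such bounds were proved for Pfaffian curves~\cite{Pila07}, for restricted elementary functions~\cite{BN}, and then for $\R_{\exp}$~\cite{BNZ}; see~\cite{BCN} for the structure used below. In the general bounds that we know, the exponent grows with the number of transcendental functions and quantified variables. For a network, it would grow with the number of gates. Removing this dependence is the main work of the paper.

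\subsection{Notation and Terminology}

The \emph{height} of a rational point is the largest absolute value of a reduced numerator or denominator of its coordinates. Let $\Q^n_b$ be the set of points of $\Q^n$ of height at most $2^b$. A semialgebraic set has \emph{complexity} at most $s$, where $s\ge2$, if it is a Boolean combination of sign conditions on real polynomials whose degrees sum to at most $s$. The \emph{transcendental part} $X^{\rm trans}$ is obtained from $X$ by deleting all its connected semialgebraic subsets of positive dimension. We put $\sgn y=1$ for $y>0$ and $\sgn y=-1$ otherwise.

\subsection{Background in Mathematical Logic: Restricted and Global Exponentials}

Let $\cR$ be the real field expanded by the restrictions to $[0,1]$ of
\[
\lambda_1(u)=\log(1+u^2),\qquad \lambda_2(u)=\arctan u .
\]
It has the same definable sets as the real field with restricted exponential and sine. Let $\cE=(\cR,\exp)$, an o-minimal expansion of $\R_{\exp}$~\cite{DM}. Unless qualified, \emph{definable} means definable in $\cE$ with real parameters. A definable family $(X_\theta)$ consists of the fibres of one definable set.

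\subsection{Definable Networks}

We use the feedforward networks of~\cite{K}: finite acyclic graphs of parametrized gates, computing a map $(x,\theta)\mapsto f_\theta(x)$ on $\R^n\times\R^P$.

\begin{assumption}\label{a}
Each gate is definable in $\cE$, jointly in its inputs and parameters. Consequently, so is $f$.
\end{assumption}

\section{Main Guarantees}

Below, $K$, $b$, $1/\varepsilon$ and $1/\delta$ are integers at least $2$, and time is measured in bit operations. We state the classification guarantee first.

\begin{theorem}[One Exponent for All Architectures---Classification Case]\label{t:class}
For every $n$ there are $\kappa=\kappa(n)$ and an algorithm with the following properties. Given $K,b,\varepsilon,\delta$ and independent samples from a distribution on $\Q^n_b\times\{\pm1\}$, it outputs a classifier $h$ in time
\[
\big(Kb\,\varepsilon^{-1}\log_2(1/\delta)\big)^{\kappa},
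\]
and $h$ can be evaluated within the same time. For every scalar network $f$ on $\R^n$ satisfying Assumption~\ref{a} there is $K_f$, depending only on $f$, such that for all $K\ge K_f$, with probability at least $1-\delta$,
\[
\Pr[h(x)\ne y]\le\inf_{\theta\in\R^P}\Pr[\sgn f_\theta(x)\ne y]+\varepsilon .
\]
\end{theorem}

The choice $K=b/\varepsilon$ gives a single polynomial-time algorithm that competes with every architecture as soon as $b/\varepsilon$ is large enough.

\begin{theorem}[One Exponent for All Architectures---Regression Case]\label{t:reg}
The same statement holds for networks with values in $[-1,1]$, labels in $\Q_b^1\cap[-1,1]$ and a real-valued $h$, with the conclusion
\[
\mathbb E|h(x)-y|\le\inf_{\theta\in\R^P}\mathbb E|f_\theta(x)-y|+\varepsilon .
\]
\end{theorem}

Both results come from the following theorem.

\begin{theorem}[Definable Sets Are Semialgebraic at Bounded Height]\label{t:main}
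For every $n$ there is $\kappa=\kappa(n)$ with the following property. For every definable family $(X_\theta)$ of subsets of $\R^n$ there is $C$ such that, for all $\theta$ and $b\ge2$, some semialgebraic set $Y$ of complexity at most $Cb^\kappa$ satisfies
\[
X_\theta\cap\Q^n_b\subseteq Y\subseteq X_\theta .
\]
\end{theorem}

\begin{corollary}[Wilkie's Conjecture with a Uniform Exponent]\label{c:wilkie}
For every $n$ there is $\kappa=\kappa(n)$ such that, for every definable $X\subseteq\R^n$ and all $H\ge3$, the set $X^{\rm trans}$ has at most $C_X(\log H)^\kappa$ rational points of height at most $H$. The constant $C_X$ is uniform in definable families.
\end{corollary}

The exponent here must grow with $n$. The product of $m$ copies of the curve $y=2^x$ equals its transcendental part and has at least $(\log_2H)^m$ such points. Also, $\cE$ cannot be replaced by an arbitrary o-minimal structure in Theorem~\ref{t:class}.

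\begin{proposition}[O-Minimality Is Not Enough]\label{p:hard}
There is a real entire function $\sigma$ such that the classifier $\sgn(\sigma(x_1)-x_2)$ on $[0,1]^2$, which is definable in $\R_{\rm an}$, has the following property. For infinitely many $b$, there is a distribution on $\Q^2_b\cap[0,1]^2$ under which every Boolean circuit of size $2^{\sqrt b/2}$ disagrees with it with probability at least $1/3$.
\end{proposition}

\paragraph{Intuition of Proofs: Why the Gates Stay Out of the Exponent.}
As usual in point counting, we descend through algebraic varieties $V$ of decreasing dimension and large degree $D$. Four steps keep the exponent independent of $X$.
\begin{enumerate}[label=(\roman*),nosep]
\item Only $n$ variables occur to high degree. Tracking them separately gives a B\'ezout bound $CD^n$ (Lemma~\ref{l:bez}).
\item The set $X$ can be written with logarithms and restricted functions. A Harnack-type inequality (Proposition~\ref{p:harnack}) confines these logarithms to few unit intervals on almost all of $V$. Estimating gate by gate would lose a power of $D$ at each cancellation. We treat all gates at once, in a differential field.
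\item The boundary of $X$ in $V$ is then close to few complex analytic sets of small volume (Lemma~\ref{l:patch}).
\item Each such set carries an auxiliary polynomial whose degree is linear in its volume, in any ambient dimension (Lemma~\ref{l:aux}).
\end{enumerate}
For learning, $Y$ is approximated by a rational function. One denominator, computed from the unlabeled sample, turns out to serve every $Y$. Linear programming then finds the numerator.

\paragraph{Scope and Limitations.}
The constants $C$ and $K_f$ come from a compactness argument, and we give no bound on them. We have not optimized $\kappa(n)$. The learner is improper, and its sample size depends on $b$, unlike that of ERM. Exact GELU, which uses the error function, is not covered.

\section{From Theory to Practice: Standard Architectures}

The layers examined in~\cite[Section 4]{K} have first-order definitions using field operations, $\exp$, and sines on bounded intervals. They therefore satisfy Assumption~\ref{a}.

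\begin{corollary}[MLPs, CNNs, GNNs and Transformers]
Theorems~\ref{t:class} and~\ref{t:reg} apply, with the same exponent, to all fixed architectures on $n$ real inputs built from the following, with the output clipped in the regression case:
\begin{enumerate}[label=(\roman*),nosep]
\item affine, convolutional, residual, pooling and normalization layers;
\item softmax attention, top-$k$ routing and bounded Fourier encodings;
\item ReLU, spline, sigmoid, $\tanh$, softplus, ELU, Swish, SwiGLU and $\tanh$-GELU activations;
\item equilibrium layers made from these that have a unique fixed point.
\end{enumerate}
\end{corollary}

For a transformer on $T$ real tokens of dimension $d_0$, we have $n=Td_0$. Its hidden dimensions and its numbers of heads, layers and unrolled loops enter only $K_f$. Floating-point inputs $m2^e$ with $b$-bit integers $m,e$ are covered too, although their heights are doubly exponential. Indeed, $(m,e)\mapsto m2^e$ is one more definable gate, so the theorems apply in dimension $2n$.

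\section{Conclusion}

For the standard gates, finite sample complexity extends to polynomial-time agnostic learning, with an exponent fixed by the input dimension. The reason is arithmetic. On rational points of bounded height, all definable subsets of $\R^n$ obey one complexity bound, up to a constant factor.

\subsection{Future Work}

\paragraph{Effective Constants.} A constructive proof of Proposition~\ref{p:harnack} would be a first step towards bounding $K_f$ by the size of the network.

\paragraph{The Optimal Exponent.} We do not know whether $\kappa(n)$ in Corollary~\ref{c:wilkie} can be linear in $n$, or whether the corollary holds for all sub-Pfaffian sets.

\appendix
\section{Additional Background}

\emph{Throughout the appendices, $c$ denotes constants depending only on $n$. Constants $C$ may also depend on the fixed definable sets under discussion. Neither depends on $\theta$, $b$, $D$ or $L$.} Both may change from line to line, and always $D\ge2$.

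Besides $C^r$ cell decomposition, dimension theory and definable choice, we use the following published results.
\begin{enumerate}[label=(F\arabic*)]
\item A semialgebraic subset of $\R^{n+1}$ of complexity $s$ has at most $s^c$ connected components. Its projections, and all unions of its components, have complexity at most $s^c$~\cite[Chapters 14 and 16]{BPR}.
\item The structure $\cR$ is model complete~\cite[First Main Theorem]{W}. It is polynomially bounded, with rational exponents~\cite{D86}.
\item Every definable set has a quantifier-free definition using $\exp$, $\log$ and $\cR$-definable functions~\cite[Theorem B]{DS0}.
\item If $G(a,y)$ is $\cR$-definable and $y$ is scalar, there is a finite $\cR$-definable partition on each piece of which $G=\alpha(a)|y-\xi(a)|^qU(a,y)$. Here $q\in\Q$, the functions are $\cR$-definable, and $1/2<U<2$~\cite[Theorem 2.1]{DS2}. Hence there is one $N$ such that, for each $a$, if $G(a,y)>0$ for small $y>0$, then $G(a,y)\ge y^N$ for small $y>0$.
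\item Let $\KK$ be a model of the theory of $\cE$. Let $M\supseteq\mathbb Z[w]$ be a Noetherian ring of definable smooth functions on $\KK^m$, closed under differentiation. Every nonempty zero set of an element of $M$ contains a nonsingular solution of $m$ equations from $M$~\cite[Theorem 5.1]{W}.
\item Any $B\ge1$ members of a fixed definable family of subsets of $\R^n$ generate a Boolean algebra with at most $CB^n$ atoms~\cite{ADHMS}.
\item A restricted sub-Pfaffian set of fixed format and degree $D$ has a decomposition into $CD^C$ cells of bounded format and degree at most $CD^C$. Bounds of this form are preserved by fixed first-order constructions and by definable choice~\cite{BV}, \cite[Sections 2--3]{BNZ}.
\item If a polynomial $a$ of degree at most $d$ has sup norm $1$ on $[0,1]^k$, then $\{|a|\le\eta\}$ has measure at most $4k\eta^{1/d}$ in that cube~\cite{BG}.
\item Let $A$ be a closed complex analytic set of pure dimension $\mu$ in a ball. Its volume is the sum of the volumes of its projections to the coordinate $\mu$-planes, counted with multiplicity~\cite{Chi}. If $F$ is holomorphic, $z\in A$, and $B(z,r)$ lies in the ball, then $|F(z)|^2\le C_\mu r^{-2\mu}\int_{A\cap B(z,r)}|F|^2$~\cite{MiS}. For $\mu=0$, volume means cardinality.
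\end{enumerate}
The exponent in (F7) depends on the formula. We use it only for a path length, which enters the final bounds through its logarithm.

\section{Proofs}

\subsection{Removing the Global Exponential}

Put $\Log y=\log|y|$ and $\Log0=0$. A \emph{log-term} is a composition of $\Log$ and $\cR$-definable functions. A set is \emph{logarithmic} if its indicator is a log-term. Such sets form a Boolean algebra, and log-terms may be defined by cases over them. For $\R_{\rm an}$ in place of $\cR$, the next lemma goes back to~\cite{DMM}.

\begin{lemma}\label{l:log}
Every definable set is logarithmic.
\end{lemma}

\begin{proof}
Use (F3), and induct on the number of occurrences of $\exp$ by replacing an innermost one with a new variable. It suffices to show that $\{x:\tau(x,e^{z(x)})=1\}$ is logarithmic for log-terms $\tau,z$. For this, induct on the number of occurrences of $\Log$ in $\tau(x,y)$ whose argument contains $y$.

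If there are none, the condition is $\cR$-definable in $(a(x),y)$, for a tuple $a$ of log-terms. Cell decomposition reduces it to conditions on $a$ and comparisons of $y$ with functions $\xi(a)$. For $y=e^z$, these comparisons are decided by the signs of $\xi$ and $z-\Log\xi$.

Otherwise, take an innermost such occurrence $\Log G(a(x),y)$ and apply (F4). Consider the logarithmic set where one of the finitely many centres satisfies $\xi>0$ and $|z-\Log\xi|\le\log2$. On it, $e^z=\xi\exp(z-\Log\xi)$ is a log-term, and we are done. Off it, each $|y-\xi|$ is within a factor $2$ of $\mu=\max(y,|\xi|)$. On each piece where $G\ne0$,
\[
\Log G=\Log\alpha+q\Log\mu+\log\big|G/(\alpha\mu^q)\big| .
\]
The last argument lies in a fixed compact subset of $(0,\infty)$, so the last term is $\cR$-definable in $(a,y)$. Also $\Log\mu$ equals $z$ or $\Log\xi$. This removes one occurrence.
\end{proof}

The graph of $\Log$ is existentially definable from the unrestricted $\lambda_1$. By (F2) and Lemma~\ref{l:log}, after adding slack variables, every definable set is therefore a projection of a set
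\begin{equation}\label{e:exist}
\Gamma\cap\{P=0\},\qquad \Gamma=\{\eta_1=\dots=\eta_q=0\},\qquad \eta_j=v_j-\lambda(u_j).
\end{equation}
Here $P$ is a polynomial, the $u_j,v_j$ are distinct coordinates, and each $\lambda$ stands for $\lambda_1$ or $\lambda_2$. For an $\cR$-definable set, we may arrange that $P=0$ forces $u_j\in[0,1]$.

\subsection{A B\'ezout Bound}

We follow Khovanskii's method~\cite{Kho}, keeping two degrees apart. For plane sparse curves, a bound with a fixed exponent appears in~\cite{KPT}.

\begin{lemma}\label{l:bez}
Fix $\ell$ and a definable set $A$. For every polynomial map $\Phi$ on $\R^\ell$ of degree at most $D$, the set $\{(x,w):(\Phi(x),w)\in A\}$ is a union of at most $CD^\ell$ connected sets. Any two points of one of these sets are joined in it by a definable path on which each coordinate has at most $CD^C$ intervals of monotonicity.
\end{lemma}

\begin{proof}
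The set is a projection of a set $Z$ of the form~\eqref{e:exist} in $C$ variables $z$. The polynomial $P$ is \emph{admissible}: its degree is at most $CD$ in $x$ and at most $C$ in the other variables.

We claim that a square system consisting of $\eta_1,\dots,\eta_q$ and admissible polynomials has at most $CD^\ell$ nonsingular solutions. For $q=0$, this is the bihomogeneous B\'ezout inequality. For $q>0$, take finitely many nonsingular solutions. Add a variable $z_0$ and the equation $|z|^2+z_0^2=R^2$, with $R$ large. By Sard's theorem, perturb the constant terms of the polynomials so that the equations other than $\eta_q$ define a smooth compact curve on which $\eta_q$ has only simple zeros. The chosen solutions persist.

Let $J$ be the Jacobian determinant of the whole system, multiplied by $\prod_j(1+u_j^2)$. It is an admissible polynomial. It is also the derivative of $\eta_q$ along a nonvanishing tangent field of the curve, so its sign alternates at consecutive zeros on each circle. For small generic $\epsilon$, replacing $\eta_q$ by $J-\epsilon$ therefore leaves at least as many nonsingular solutions. The claim follows by induction.

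Now choose points $z_1,\dots,z_B$ in distinct components of $Z$, with $|z_i|<R$. Put $\Psi=P^2+\epsilon|z|^2$ on $\Gamma$. As $\epsilon\downarrow0$, the compact sets $\{\Psi\le\epsilon R^2\}$ decrease to $Z\cap\{|z|\le R\}$. For small $\epsilon$, the $z_i$ thus lie in distinct components of this sublevel set, and $\Psi(z_i)<\epsilon R^2$. A small generic linear perturbation of $\Psi$ then has at least $B$ nondegenerate local minima. The manifold $\Gamma$ is a graph over the coordinates other than the $v_j$. In these coordinates the critical point equations are admissible, after clearing the denominators $1+u_j^2$. Hence $B\le CD^\ell$.

Finally, two points of one component of $Z$ lie in one component of its intersection with a large cube. That intersection is restricted semi-Pfaffian, with format and degree independent of the cube. Apply (F7). Two points of a cell are joined by the image of a segment under the standard homeomorphism from a cube. A point in the closure of a cell is joined to the cell by definable choice. Concatenation gives $CD^C$ arcs of bounded format and degree $CD^C$, and (F7) bounds their intervals of monotonicity.
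\end{proof}

Real parameters may be included as constant coordinates of $\Phi$. The lemma is therefore uniform in them.

\subsection{A Harnack Inequality for Log-Terms}

We need two consequences of polynomial boundedness. Part (b) is Gabrielov's argument~\cite{Gab}.

\begin{lemma}\label{l:pb}
\textup{(a)} For an $\cR$-definable family of $C^1$ functions $\psi$ on subintervals of $(0,\infty)$, there is $C$ with $\sup\psi-\inf\psi\le C\sup|x\psi'(x)|$.

\textup{(b)} Let $f,g$ be polynomials of fixed degree in $w$ and $\lambda(w_1),\dots,\lambda(w_q)$. For $w$ in a fixed box, being an accumulation point of $\{f=0,\ g\ne0\}$ is a semialgebraic condition, over $\Q$, on $w$, the $\lambda(w_j)$ and the coefficients of $f,g$.
\end{lemma}

\begin{proof}
(a) Otherwise, definable choice gives for each $T>0$ a member $\psi$ and points $x<y$ with $|\psi(y)-\psi(x)|>T\sup_u|u\psi'(u)|$. Then $y/x\ge e^T$, which contradicts polynomial boundedness.

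(b) Write $r=|y-w|$. By (F4) there are $N,N'$, independent of $w$ and of the coefficients, with the following properties. If $w$ is an accumulation point, then for all small $r$ some $y$ has $f(y)=0$ and $|g(y)|\ge r^N$. If it is not, then for small $r$ we have $|f|\ge r^{N'}$ on the compact set $\{|y-w|=r,\ |g|\ge r^{N+1}\}$. Let $\hat f,\hat g$ be the Taylor polynomials at $w$ of degree $N+N'+2$. It follows that $w$ is an accumulation point exactly when it is one of $\{|\hat f|\le r^{N'+1},\ |\hat g|\ge r^N/2\}$. The Taylor coefficients are rational in the listed quantities, so Tarski's theorem applies.
\end{proof}

After a permutation of coordinates, write $x=(t,x_{k+1},\dots,x_n)$ and $\pi(x)=t\in\R^k$, with $k\ge1$. A \emph{sheet} of dimension $k$ and degree $D$ is a set
\[
V=\{x:\ Q_i(t,x_i)=0\text{ for }i>k,\ \ \Delta(t)\ne0\}.
\]
Here the $Q_i$ and $\Delta$ are nonzero real polynomials of degree at most $D$, and $\Delta$ is divisible by the leading coefficient and the discriminant of each $Q_i$ in $x_i$. Over any box in $\{\Delta\ne0\}$, the sheet is a disjoint union of analytic graphs.

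The \emph{jet} of $x\in V$ is $j(x)=(\theta,(\partial^\alpha x/\partial t^\alpha)_{\alpha\in\mathbb N^k})$. Any fixed coordinate of $j(x)$ is a rational function of $x$ of degree at most $CD$. For a $C^1$ function $g$ of finitely many jet coordinates, the chain rule gives its total derivative $D_ig$. This is another function of jet coordinates, independent of $V$, with $\partial(g\circ j)/\partial t_i=(D_ig)\circ j$.

Enumerate the following objects, each in finitely many jet coordinates: the polynomials $P_r$ over $\Q$; the sets $A_r$ definable without parameters; and the $C^2$ functions $g_r$ on open sets that are definable without parameters. Call $x\in V$ \emph{$(s,\rho)$-regular} if, for all $r\le s$ and $i\le k$, the following hold at $j(x)$ whenever their terms are defined:
\begin{align}
|D_iP_r|&\le|P_r|/\rho, \tag{R1}\\
|D_ig_r|&\le1/\rho\quad\text{if }|g_r|\le1, \tag{R2}\\
\rho\,|D_ig_r|^2&\le|g_r|\,\big(|D_ig_r|+|D_i^2g_r|\big). \tag{R3}
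\end{align}

\begin{proposition}[Harnack Inequality]\label{p:harnack}
For every parameter-free log-term $z(\theta,x)$ there is $s$ such that the following holds for all $\theta$, all sheets $V$ of any degree, and all $0<\rho\le1/2$. Let $\gamma$ be a definable path of $(s,\rho)$-regular points of $V$, with $\pi\circ\gamma$ of length at most $1/\rho$. Suppose that its jets lie in one atom of $A_1,\dots,A_s$, and that $\sup_\gamma|P_r|\le\rho^{-1}\inf_\gamma|P_r|$ for $r\le s$. Then
\[
\sup_\gamma|z|\le\rho^{-s}\inf_\gamma|z| .
\]
\end{proposition}

\begin{proof}
Suppose that each $s$ has a counterexample $(\theta_s,V_s,\rho_s,\gamma_s)$. We may assume that the choice of coordinates $t$ is always the same. Fix a nonprincipal ultrafilter, to which ``almost all $s$'' refers.

\emph{Step 1: a differential field.} Choose a point on each $\gamma_s$. Let $a$ be the class of their jets in the ultrapower of $\cE$, and let $\KK$ be the definable closure of $a$. By definable choice, $\KK$ is a model of the theory of $\cE$. By the hypothesis on atoms, a formula true of $a$ holds on all of $\gamma_s$ for almost all $s$.

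By cell decomposition, each $F\in\KK$ equals $g(a)$ for a parameter-free $C^3$ function $g$ on an open set. Put $\partial_iF=D_ig(a)$. Condition (R3), applied to a difference, shows that every $C^2$ representative gives the same value. The $\partial_i$ are derivations, and they obey the chain rule for $\lambda_1,\lambda_2$ and $\Log$.

Call $F\ne0$ \emph{steady} if there is an integer $N$ such that, for almost all $s$,
\[
\sup_{\gamma_s}|F|\le\rho_s^{-N}\inf_{\gamma_s}|F|
\qquad\text{and}\qquad
|\partial_iF|\le\rho_s^{-N}|F|\ \text{ on }\gamma_s\text{ for all }i .
\]
Steady elements form a multiplicative group closed under roots. Write $F\asymp G$ if $1/N\le|F/G|\le N$ for some integer $N$. We record two facts.
\begin{enumerate}[label=(S\arabic*)]
\item If $F\asymp G$ and $G$ is steady, then $F$ is steady. This follows from (R2), applied to $F/(NG)$.
\item If $F\ne0$ and each $\partial_iF$ is zero or steady, then $F$ is steady. Indeed, $|\partial_i^2F|\le\rho_s^{-N}|\partial_iF|$, so (R3) gives $|\partial_iF|\le\rho_s^{-N-2}|F|$. The oscillation of $F$ on $\gamma_s$ is then at most
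\[
\rho_s^{-1}\sum_i\sup|\partial_iF|\le\rho_s^{-N-1}\sum_i\inf|\partial_iF|\le k\rho_s^{-2N-3}\inf|F| .
\]
\end{enumerate}

\emph{Step 2: a maximal steady field.} Call a subfield of $\KK$ steady if it is closed under the $\partial_i$ and its nonzero elements are steady. The hypotheses on the $P_r$ say that $\Q(a)$ is steady. Let $E\supseteq\Q(a)$ be a maximal steady field.

If $y\ne0$ is algebraic over $E$, two nonzero terms of its equation are comparable under $\asymp$. Hence $y^d\asymp e$ for some $d\ge1$ and $e\in E$. The real closure of $E$ is thus steady, so $E$ is real closed.

Suppose that all $\partial_iy$ lie in $E$. The derivatives of a monic polynomial in $y$ over $E$ are polynomials in $y$ of smaller degree. By (S2) and induction on the degree, $E(y)$ is steady, so $y\in E$. In particular, $E$ is closed under $\lambda_1,\lambda_2$ and $\Log$.

It remains to show that $E$ is closed under parameter-free $\cR$-definable functions. Then $z\in E$ is zero or steady, contrary to the choice of the $\gamma_s$.

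\emph{Step 3: implicit functions.} A \emph{$q$-set} is a set
\[
\{y\in\KK^m:\ \exists u\in[-N,N]^q,\ (y,u,\lambda(u_1),\dots,\lambda(u_q))\in S\},
\]
with $N$ an integer and $S$ semialgebraic over $E$. We prove by induction on $q$ that every nonempty $q$-set has a point with coordinates in $E$. By (F2), this suffices. The case $q=0$ holds because $E$ is real closed.

Assume the statement for $q-1$. Deleting finitely many $E$-points from a $(q-1)$-set leaves a $(q-1)$-set. Hence
\begin{equation}\label{e:fin}
\text{every point of a finite $(q-1)$-set has coordinates in $E$.}
\end{equation}
Write the given $q$-set with slack variables and apply (F5). It suffices to show that a nonsingular solution $(u,y)$ of a square polynomial system over $E$ in $u,y,\lambda(u)$, with $|u_j|\le N$, has coordinates in $E$. Replacing some $y_i$ by their reciprocals, we may assume that $|y_i|\le1$.

Replace $\lambda(u_q)$ by a new variable $v$, and put $w=(u,y,v)\in\KK^m$ and $\eta=v-\lambda(u_q)$. We get a nonsingular solution $p$ of $f_1=\dots=f_{m-1}=\eta=0$, where each $f_i$ lies in
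\[
M=E\big[w,\ (1+u_1^2)^{-1},\dots,(1+u_q^2)^{-1},\ \lambda(u_1),\dots,\lambda(u_{q-1})\big].
\]
Differentiating the equations shows that the fraction field of $\{F(p):F\in M\}$ is closed under the $\partial_i$. By (S1) and maximality, it suffices to prove that \emph{each nonzero $F(p)$ is $\asymp$ to an element of $E$}.

\emph{Step 4: there are no new orders of magnitude.} Suppose that $x_0=F(p)>0$ is a counterexample. Then the convex set $G=\{x>0:x\asymp x_0\}$ misses $E$.

Define a vector field $\zeta$ by $\zeta h=\det\partial(f_1,\dots,f_{m-1},h)/\partial w$. Then $\zeta M\subseteq M$ and $J=\zeta\eta\in M$. The set $S=\{f_1=\dots=f_{m-1}=0,\ J\ne0\}$ is a smooth curve through $p$, with nonvanishing tangent field $\zeta$. Enlarge $N$ so that $p\in(-N,N)^m$. For $h\in M$, the frontier of $S\cap\{h\ne0\}$ is finite. By Lemma~\ref{l:pb}(b), transferred to $\KK$, its part in $[-N,N]^m$ is a $(q-1)$-set. By~\eqref{e:fin}, these frontier points lie in $E^m$.

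The critical values of $F$ on $S\cap[-N,N]^m$ also form a finite $(q-1)$-set. Hence $\zeta F(p)\ne0$. Consider the definably connected component of $p$ in
\[
S\cap\Big\{F\cdot\zeta F\cdot\prod_i(N^2-w_i^2)\ne0\Big\}.
\]
It is a bounded arc, parametrized by $x=F$, and its endpoints lie in $E^m$. So $x$ ranges over an interval $(e_1,e_2)\supseteq G$, with $e_1,e_2\in E$ and $e_1\ge0$. The arc has two further properties.
\begin{itemize}[nosep]
\item If $x\in E\cap[e_1,e_2]$, the corresponding point lies in $E^m$, by~\eqref{e:fin} or because it is an endpoint. Hence $\eta(x)\in E$.
\item Each $h\in M$ has constant sign on an open interval that contains $G$ and has endpoints in $E$. Indeed, its sign can change only at frontier points of $S\cap\{h\ne0\}$.
\end{itemize}
The function $\eta(x)$ is strictly monotone and vanishes at $x_0$. Put $\beta(x)=|x\eta'(x)|=|FJ/\zeta F|$. By the second property, $\beta$ is monotone on an interval $(e,e')\supseteq G$ with $e,e'\in E\cap[e_1,e_2]$.

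Suppose that $\beta$ is nondecreasing, and put $\alpha=|\eta(e)|$, a positive element of $E$. Lemma~\ref{l:pb}(a), transferred to $\KK$ and applied on $(e,x_0]$, gives an integer $N'$ with $\beta(x_0)>\alpha/N'$. By the second property, $\beta>\alpha/N'$ on all of $G$. The mean value theorem now gives $|\eta(x)-\eta(x/2)|\ge\alpha/(2N')$ for $x\in G$. Therefore
\[
\alpha\ge|\eta(x_0)-\eta(2^{-r}x_0)|\ge r\alpha/(2N')
\]
for every integer $r\ge1$, which is impossible. If $\beta$ is nonincreasing, use $e'$ and $2^rx_0$ instead.
\end{proof}

\subsection{Covering the Decision Boundary}

Fix a definable family $(X_\theta)$ in $\R^n$. Its indicator is a log-term by Lemma~\ref{l:log}. We append the real constants of this term to $\theta$, and let $z_1,\dots,z_m$ be the arguments of $\Log$ in it.

\begin{lemma}\label{l:restr}
There is an $\cR$-definable family of subsets of $\R^n$ with the following property. For every $\theta$, every sheet $V$ of degree $D$ and every $L\ge1$, it has at most $C(DL)^c$ members $T_l$, each contained in $X_\theta$ or disjoint from it, such that $\pi(V\setminus\bigcup_lT_l)\cap[0,1]^k$ has measure less than $2^{-kL}$.
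\end{lemma}

\begin{proof}
Choose one $s$ for which Proposition~\ref{p:harnack} holds for all the $z_j$. We work over $t\in[0,1]^k$.

\emph{Algebraic functions.} For $r\le s$, the set $\{(t,P_r(j(x))):x\in V\}$ has dimension at most $k$. By (F1), it satisfies a nontrivial equation $\sum_la_{rl}(t)y^l=0$ of degree at most $d=CD^c$. Let $\Pi$ be the product of all nonzero $a_{rl}$, each normalized to sup norm $1$ on the cube. By (F8), there is $\Lambda\le CD^cL$ such that $\{|\Pi|<e^{-\Lambda}\}$ has measure less than $2^{-kL}/2$. Let $V'$ be the part of $V$ where $|\Pi|\ge e^{-\Lambda}$.

On $V'$, each nonzero $|a_{rl}|$ is within a factor $e^\Lambda$ of its sup norm. At a nonzero root $y$, two nonzero terms of the equation are within a factor $d$ of each other. So $\log|y|$ lies within $\Lambda+\log d$ of one of $(d+1)^2$ fixed numbers. By continuity, on any connected subset of $V'$, either $P_r$ vanishes identically, or it has no zeros and $\log|P_r|$ oscillates by at most $\Lambda'\le CD^cL$.

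\emph{Most points are regular.} Fix a line in the direction of $t_i$. By Lemma~\ref{l:bez}, the points of $V'$ over this line at which one of (R1)--(R3) fails for this $i$ form at most $CD^c$ graphs over intervals, on each of which one fixed condition fails. For (R1), such an interval has length at most $\rho\Lambda'$. For (R2), its length is at most $2\rho$. For (R3), the function $h=g_r/D_ig_r$ satisfies $|h|<\rho$ and $|h'-1|<\rho\le1/2$, so the length is at most $4\rho$.

By Fubini's theorem, the irregular points of $V'$ project to a set of measure at most $CD^c\rho(\Lambda'+1)$. Take $\rho=\exp(-CD^cL)$, with constants large enough that this is less than $2^{-kL}/2$ and $1/\rho\ge e^{\Lambda'}$. Let $V''$ be the set of $(s,\rho)$-regular points of $V'$.

\emph{The logarithms have small range.} Split $V''$ according to the atoms of $A_1,\dots,A_s$. Lemma~\ref{l:bez} covers the parts by $CD^c$ sets, in each of which any two points are joined by a path of $t$-length at most $CD^C$. These bounds do not depend on $\rho$. Since $\log(CD^C)\le C'D$, we may also assume that the lengths are at most $1/\rho$. Proposition~\ref{p:harnack} now shows that, on $V''\cap\{z_j\ne0\}$, the function $\log|z_j|$ meets at most
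\[
CD^c\big(s\log(1/\rho)+2\big)\le CD^{c}L
\]
intervals $[\tau,\tau+1)$ with $\tau\in\mathbb Z$.

\emph{The sets $T_l$.} Define a set by specifying whether $x\in X_\theta$ and, for each $j$, either that $z_j=0$ or that $\log|z_j|\in[\tau_j,\tau_j+1)$. By (F6), at most $C(D^cL)^n$ such sets meet $V''$. On each of them, $\Log z_j$ equals $0$ or $\tau_j+\log(|z_j|/e^{\tau_j})$, and the last logarithm is restricted to $[1,e]$. So these sets belong to one $\cR$-definable family, with $\theta$, the $\tau_j$ and the $e^{\tau_j}$ among its parameters.
\end{proof}

A \emph{patch} is a closed complex analytic set of pure dimension $k-1$ in a ball $B(z_0,1/2)\subseteq\mathbb C^N$, where $N\le C$ and $z_0$ is real with $|z_0|\le C$. Its \emph{core} is its part in $B(z_0,1/4)$. We still write $\pi$ for the projection to the first $k$ coordinates. Let $\partial_VX_\theta$ be the boundary of $X_\theta\cap V$ in $V$. Distances in $t$ use the sup norm.

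\begin{lemma}\label{l:patch}
For every $\theta$, every sheet $V$ of degree $D$ and every $L\ge1$, the set $\pi(\partial_VX_\theta)\cap[0,1]^k$ lies within $2^{1-L}$ of the projected cores of at most $C(DL)^c$ patches. Each patch has volume at most $CD^{2n}$.
\end{lemma}

\begin{proof}
Take a finite $2^{-L}$-net of the set. For a net point $t=\pi(x)$, with $x\in\partial_VX_\theta$, consider the closed box of radius $2^{-L}$ about $t$. We find a core point over this box. The real zeros of $\Delta$ in $[-1,2]^k$ lie in the cores of $C$ patches of volume at most $CD$. So we may assume that $\Delta\ne0$ on the box.

By Lemma~\ref{l:restr}, the graph of $V$ over the box that passes through $x$ contains a point $x'$ of some $T_l$. It meets both $X_\theta$ and its complement, so it also contains a point $x''\notin T_l$. Join $x'$ to $x''$ in this graph. It suffices to find, for each $l$, at most $C$ patches that serve the finitely many paths attached to $T_l$.

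By~\eqref{e:exist}, $T_l=\{x:\exists w\ P(x,w,\lambda(u))=0\}$. Here $u$ is a subtuple of $w$ that the equation forces into the unit cube, and $P$ has bounded degree and arbitrary real coefficients. Choose a witness for each $x'$. Rescale the coordinates of $w$ outside $u$ so that all these witnesses have norm at most a constant $C_0$. Likewise, rescale $x_{k+1},\dots,x_n$ so that they are bounded by $1$ on the paths. No degree changes. Add one more coordinate to $w$, and put
\[
g(x,w)=P^2+(|w|^2-C_0^2)^2 .
\]
Then $\min_wg$ is zero at every $x'$ and positive at every $x''$. Hence, for all $(\omega,\alpha)$ in some nonempty open set with $|\omega|,|\alpha|<1$, the continuous function $\min_w(g-\omega\cdot w)$ takes the value $\alpha$ on every path. At the corresponding minimizers, $|w|\le C$ and
\begin{equation}\label{e:crit}
Q_i(t,x_i)=0\ \ (i>k),\qquad \nabla_wg=\omega,\qquad g-w\cdot\nabla_wg=\alpha .
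\end{equation}
By Sard's theorem, we may choose $(\omega,\alpha)$ so that these equations have independent differentials at all real solutions with $x\in V$.

Cover the minimizers by $C$ balls $B(z_0,1/4)$ with real centres. The equations are holomorphic on $B(z_0,1/2)$. Let $A$ be the union of the irreducible components of dimension $k-1$ of their solution set there. These patches contain the minimizers in their cores.

The set $A$ meets the other components in smaller dimension. So, for almost every fibre of a projection to $k-1$ coordinates, the points of $A$ are isolated solutions of~\eqref{e:crit} in that fibre. The real and imaginary parts of $\lambda_1,\lambda_2$ are definable on $|\operatorname{Im}u|<1/2$. Only the $2n$ real coordinates of $x$ occur to high degree. Lemma~\ref{l:bez} therefore bounds the number of these points by $CD^{2n}$, and (F9) bounds the volume.
\end{proof}

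\subsection{Auxiliary Polynomials and the Arithmetic Theorem}

Interpolation on complex analytic sets was used for point counting in~\cite{BN}. To keep the ambient dimension $N$ out of the exponent, we use a Bergman kernel estimate of the kind found in~\cite{Ber}.

\begin{lemma}\label{l:aux}
For a patch of volume at most $\nu$, where $\nu\ge1$, there is a nonzero $R\in\mathbb Z[t_1,\dots,t_k]$ of degree at most $C\nu b^{k-1}$ such that:
\begin{enumerate}[label=(\roman*),nosep]
\item at each point of $\Q^k_b$, either $R=0$ or $|R|\ge1$;
\item $|R|<1$ within distance $2^{-C\nu b^k}$ of the projected core.
\end{enumerate}
\end{lemma}

\begin{proof}
Use a coordinate $z$ in which the ball of the patch $A$ is the unit ball, and adjust $\nu$ by a constant. Let $\mathcal P$ be the space of complex polynomials in $t$ of degree less than $d$ in each variable. For $T>16$, put $\|F\|^2=\int_A|F|^2e^{-T|z|^2}$. Apply (F9) to $w\mapsto F(w)e^{-T\langle w-z,z\rangle}$ on $B(z,T^{-1/2})$. This gives
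\begin{equation}\label{e:berg}
|F(z)|^2e^{-T|z|^2}\le C_0T^{k-1}\|F\|^2\qquad(z\in A,\ |z|\le3/4).
\end{equation}
So an orthonormal basis $(F_l)$ of $\mathcal P$ modulo null vectors satisfies $\sum_l|F_l(z)|^2e^{-T|z|^2}\le C_0T^{k-1}$ at these points. Consequently, the Hermitian form obtained by integrating only over $|z|\le3/4$ has trace at most $C_0\nu T^{k-1}$. It is at most $\|F\|^2/2$ on a subspace $\mathcal P'$ of codimension at most $J=2C_0\nu T^{k-1}$.

For $F\in\mathcal P'$ we thus have $\|F\|^2\le2\nu e^{-9T/16}\sup|F|^2$, with the supremum taken over the ball. By~\eqref{e:berg},
\[
|F|\le J^{1/2}e^{-5T/32}\sup|F|\quad\text{on the core.}
\]

Put $T=C_1db$, with $C_1$ large. Then choose $d=\lceil C_2\nu b^{k-1}\rceil$, with $C_2$ so large that $d^k\ge100J$. Give $\mathcal P$ the Euclidean norm on coefficients. More than $e^{Td^k/16}$ of its elements have integer coefficients in $[0,e^{T/16}]$. Their orthogonal projections to $\mathcal P'^\perp$ are covered by $e^{6TJ}$ sets of diameter $e^{-T}$. Hence some difference $F\ne0$ lies within $e^{-T}$ of $\mathcal P'$.

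On the core, $|F|\le C^de^{-3T/32}$, where $C$ does not depend on $C_1,C_2$. For large $C_1$, this is at most $2^{-kdb}/2$. Take $R=2^{kdb}F$. Clearing denominators gives (i). The gradient of $R$ is at most $2^{Cdb}$ within distance $1$ of the projected core, which gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The maps $x_i\mapsto\pm x_i^{\pm1}$ preserve heights and change complexity by at most a constant factor. So it suffices to capture the rational points in $[0,1]^n$.

First let $V$ be a sheet of degree $D$. The volume bound $\nu=CD^{2n}$ in Lemma~\ref{l:patch} does not depend on $L$. We may therefore apply that lemma with $L=C\nu b^k+1$, and apply Lemma~\ref{l:aux} to each patch. We obtain nonzero polynomials $R_l(t)$ whose degrees sum to at most $C(Db)^c$, such that
\[
W=\{x\in V:\ t\in[0,1]^k,\ |R_l(t)|\ge1\text{ for all }l\}
\]
misses $\partial_VX_\theta$. Thus $W\cap X_\theta$ is a union of components of $W$. By (F1), it is semialgebraic of complexity at most $C(Db)^c$. Each point of $V\cap\Q^n_b\cap[0,1]^n$ outside $W$ is a zero of $\prod_lR_l$.

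We now build semialgebraic sets $\R^n=S_n\supseteq\dots\supseteq S_0$, with $\dim S_k\le k$ and complexity at most $D_k$. Given $S_k$ with $k\ge1$, let $I$ be a set of $k$ coordinates. For $i\notin I$, the projection of $S_k$ to the coordinates $I\cup\{i\}$ has empty interior. By (F1), it lies in the zero set of a nonzero squarefree polynomial $Q_i(x_I,x_i)$ of degree at most $D_k^c$. Let $\Delta_I$ be the product of the leading coefficients and discriminants of the $Q_i$. (If some $Q_i$ does not involve $x_i$, we take its discriminant to be $1$, and the sheet is empty.)

The resulting sheet contains $S_k\cap\{\Delta_I\ne0\}$. Construct $W_I$ and $R_{I,l}$ for it as above, and put
\[
S_{k-1}=\Big\{x\in S_k:\ \Delta_I(x_I)\prod_lR_{I,l}(x_I)=0\text{ for all }I\Big\}.
\]
No projection of $S_{k-1}$ to $k$ coordinates has interior, so $\dim S_{k-1}<k$. We may take $D_{k-1}=C(D_kb)^c$. Every point of $\Q^n_b\cap[0,1]^n$ in $S_k\setminus S_{k-1}$ lies in some $W_I$.

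Let $Y$ be the union of the sets $W_I\cap X_\theta$ from all stages and of $S_0\cap X_\theta$. The last set is a union of components of the finite set $S_0$. There are $n$ stages, and every exponent depends only on $n$. Hence $Y$ has complexity at most $Cb^{\kappa(n)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:wilkie}]
Take $b=\lceil\log_2H\rceil$. Since $Y\subseteq X$, every point of $X^{\rm trans}\cap Y$ is a connected component of $Y$. Apply (F1).
\end{proof}

\subsection{Proofs of the Learning Guarantees}

The change of variables $x_i\mapsto\frac12+\frac{x_i}{2(1+|x_i|)}$ is semialgebraic and injective, and it increases $b$ by at most $2$. We may thus assume that all inputs lie in $\Omega=\Q^n_b\cap[0,1]^n$. The next lemma uses the rational approximations of~\cite{New,BRS}.

\begin{lemma}\label{l:rat}
Let $h$ be the $\pm1$ indicator of a semialgebraic set of complexity $s$. There are $d\le(sb/\varepsilon)^c$ and polynomials $A,B$ of degree at most $d$ such that, for all $x\in\Omega$ and $\|\xi\|_\infty\le2^{-d}$,
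\[
B(x+\xi)\ne0\qquad\text{and}\qquad |A(x+\xi)/B(x+\xi)-h(x)|\le\varepsilon/4 .
\]
\end{lemma}

\begin{proof}
After scaling, each defining polynomial $p$ satisfies one of $p(x)=0$, $p(x)\ge1$, $p(x)\le-1$ at each $x\in\Omega$. These are linear constraints of bit length $(sb)^c$ on at most $(s+1)^n$ coefficients. By Cramer's rule they have a solution of bit length $(sb)^c$, and we replace $p$ by it. For some integer $\ell\le(sb)^c$, the polynomials $p\pm\frac12$ then keep their signs, and have absolute values in $[1/4,2^\ell]$, within distance $2^{-\ell}$ of each point of $\Omega$. These at most $2s$ signs determine $h$.

For even $r$, put $N(y)=\prod_{i=-2}^{\ell}(2^i+y)^r$. On $1/4\le|y|\le2^\ell$, the function $(N(y)-N(-y))/(N(y)+N(-y))$ lies in $[-1,1]$ and is within $2\cdot3^{-r}$ of $\sgn y$. Substitute these approximations into the multilinear extension of the Boolean function that gives $h$. That extension is $1$-Lipschitz in each coordinate on the cube, so the error is at most $4s3^{-r}$. Take $r=O(\log(s/\varepsilon))$, and let $B$ be the product of the denominators.
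\end{proof}

The learner combines an approximate Forster scaling~\cite{For} with $L^1$ regression~\cite{KKMS}. The scaling plays the role of a polynomial partition in range searching~\cite{AMS}.

\paragraph{The Algorithm.} Put $e=K(b/\varepsilon)^{c}$, for a large integer $c$, and $m=(e+1)^n$. Let $v(x)\in\R^m$ list the monomials of degree at most $e$ in each variable. Draw $N$ examples $(x_i,y_i)$, where $N$ is specified below.
\begin{enumerate}
\item Form the $Nm$ points $p=x_i+\xi$, indexed by $i$ and $\xi\in2^{-2e}\{0,\dots,e\}^n$. Give $p$ the label $y_p=y_i$ and the weight $w_p=1$.
\item Let $G=\sum_pw_pv(p)v(p)^\top$ and $q(x)=v(x)^\top G^{-1}v(x)$. While some $p$ has $w_pq(p)<1/(2N)$, double $w_p$ and update $G$ and $q$.
\item By linear programming, minimize $\sum_p|a(p)/q(p)-y_p|$ over polynomials $a$ of degree at most $2e$ in each variable.
\item For classification, output the function $\sgn((a/q)(x+\xi)-\tau)$ of least error on the $N$ examples, over all shifts $\xi$ and thresholds $\tau$. For regression, output the best of the functions $(a/q)(x+\xi)$, clipped to $[-1,1]$.
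\end{enumerate}

\begin{proof}[Proof of Theorems~\ref{t:class} and~\ref{t:reg}]
\emph{Running time.} For each $i$, the $m$ vectors $v(x_i+\xi)$ form an invertible matrix $V_i$, a tensor product of Vandermonde matrices. So $G$ is positive definite and $q>0$. Put $\Psi=\ln\det G-\frac1N\sum_p\ln w_p$. The matrix $G$ dominates the contribution of each $i$. Averaging over $i$ gives $\Psi\ge\frac2N\sum_i\ln|\det V_i|$.

A doubling changes $\Psi$ by $\ln(1+w_pq(p))-\frac{\ln2}N\le-\frac1{6N}$. The initial value of $\Psi$ and its lower bound have size polynomial in $N,m,b$. So the number of doublings, and all bit lengths, are polynomial in $N,m,b$. In Step 4, at most $N+1$ thresholds need to be tried for each shift.

\emph{One denominator serves all networks.} Let $h=\sgn(f_\theta-\tau)$, for any $\theta$ and $\tau$, and put $h_p=h(x_i)$ for $p=x_i+\xi$. Theorem~\ref{t:main} and Lemma~\ref{l:rat} give $A,B$ of degree at most $d\le C(b/\varepsilon)^c$. Choose the exponent in $e$, and then $K_f$, so that $e\ge16nd/\varepsilon$ for $K\ge K_f$.

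Let $\Pi$ be the orthogonal projection of $\R^{Nm}$ onto the $m$-dimensional space of vectors $(\sqrt{w_p}\,g(p))_p$, where $g$ has degree at most $e$ in each variable. Then
\[
\Pi_{pp'}=\sqrt{w_pw_{p'}}\,v(p)^\top G^{-1}v(p'),\qquad \sum_{p'}\Pi_{pp'}^2=\Pi_{pp}=w_pq(p)\ge\frac1{2N}.
\]
The multiples $g$ of $B$ with $g/B$ of degree at most $e-d$ in each variable give a subspace of dimension $(e-d+1)^n\ge m(1-nd/e)$. Multiplication by $A/B$ maps it into the range of $\Pi$. With $H=\operatorname{diag}(h_p)$, we get, in the Frobenius norm,
\[
\sum_{p,p'}\Pi_{pp'}^2(h_p-h_{p'})^2=2\|(I-\Pi)H\Pi\|^2\le2m\Big(\frac{nd}e+\frac{\varepsilon^2}{16}\Big)\le\frac{m\varepsilon}4 .
\]
The polynomial $a_h(x)=\sum_{p'}w_{p'}h_{p'}(v(x)^\top G^{-1}v(p'))^2$ is allowed in Step 3. It satisfies $a_h(p)/q(p)=\sum_{p'}\Pi_{pp'}^2h_{p'}/\Pi_{pp}$. Since $2|h_p-h_{p'}|=(h_p-h_{p'})^2$,
\begin{equation}\label{e:l1}
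\frac1{Nm}\sum_p\Big|\frac{a_h(p)}{q(p)}-h_p\Big|\le\frac2m\sum_{p,p'}\Pi_{pp'}^2|h_p-h_{p'}|\le\frac\varepsilon4 .
\end{equation}

\emph{Classification.} Let $h=\sgn f_\theta$ have empirical error $\hat r$. By~\eqref{e:l1}, the average loss attained in Step 3 is at most $2\hat r+\varepsilon/4$. A uniform shift and a uniform threshold in $[-1,1]$ give expected error at most half of this. So the output has empirical error at most $\hat r+\varepsilon/8$.

The output is the sign of a polynomial from a fixed space of dimension $(2e+1)^n$. By the VC inequality~\cite{AB}, some $N$ polynomial in $e^n$, $1/\varepsilon$ and $\log(1/\delta)$ makes all such empirical errors accurate to $\varepsilon/4$, with probability at least $1-\delta/2$. Hoeffding's inequality does the same for one fixed optimal $h$, which exists because $\Omega$ is finite. This proves Theorem~\ref{t:class}.

\emph{Regression.} Fix $\theta$ whose risk is within $\varepsilon/4$ of the infimum. The function $f_\theta$ is uniformly within $\varepsilon/4$ of an average of finitely many classifiers $\sgn(f_\theta-\tau)$. Average the corresponding polynomials $a_h$. By~\eqref{e:l1}, the empirical loss of the output exceeds that of $f_\theta$ by at most $\varepsilon/2$. Clipped ratios of the given degree, with positive denominator, have pseudo-dimension at most $2(2e+1)^n$. So polynomially many examples make their empirical losses, and that of $f_\theta$, accurate to $\varepsilon/8$ with probability at least $1-\delta$~\cite{AB}. This proves Theorem~\ref{t:reg}.
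\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:hard}]
We adapt Pila's construction of analytic curves with many rational points~\cite[Example 7.5]{Pila04}. Start with $\sigma_0=1/2$. Suppose that $\sigma_j$ is a rational polynomial mapping $[0,1]$ into $(0,1)$. Take a large square $b>j$, and put $M=2^{\sqrt b}$. The $M$ points $(i/M,\sigma_j(i/M))$, for $1\le i\le M$, have height at most $C_jM^{\deg\sigma_j+1}\le2^b$.

There are $2^{o(M)}$ circuits of size $\sqrt M$ on $O(b)$ input bits. By Hoeffding's inequality, some labeling of the points differs from each circuit on at least a third of them. Let $\sigma_{j+1}=\sigma_j+p_j$, where $p_j$ is a rational polynomial with nonzero values at the $i/M$ whose signs are these labels. Scale it so that, on the complex disc of radius $j+1$, it is smaller than $2^{-j-3}$ times the minimum of $1$ and the absolute values of all earlier $p_l$ at their own grid points.

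Then $\sigma=\lim\sigma_j$ is entire, and later corrections change no earlier label. The uniform distributions on these point sets have the required property.
\end{proof}

\end{document}
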